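\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{lmodern,amsmath,amssymb,dsfont,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pm}{\mathcal{P}_{\mu}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\idx}{ind}

\begin{document}

\title{Uniqueness and Weighted Monotonicity in Long Range Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the long range games of Albertini and Dai Pra, a continuum of players
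with finitely many states is spread over a compact position space. If the
interaction is monotone, the equilibrium is unique for all uniformly convex,
position dependent control costs. We ask which interactions have this
property. Suppose that the distribution of positions has no atoms and that
there is no terminal cost. We prove that: a) a continuous two body
interaction with bounded kernel has the property if and only if it can be made
monotone, up to an arbitrarily small error, by giving positive weights to the
positions; b) for continuous nonlinear interactions the same condition is
sufficient, and its linearization at interior points of differentiability is
necessary. No symmetry is assumed, the state space and the horizon are
arbitrary but fixed, and the control costs do not depend on time. It follows
that, for translation invariant two body interactions on a torus, monotonicity
itself is necessary. For a class of nondegenerate two state low resolution
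models, the property holds exactly when the interaction kernel and the
resolution kernel are, up to weights, transposes of each other.
\end{abstract}

\maketitle

\section{Introduction}

In a {\em long range game}, introduced by Albertini and Dai Pra \cite{ADP},
each player of a continuum has a fixed position $u$ in a compact space $\U$,
and a state $x$ in a finite set $\Sigma$. She chooses her jump rates $a$ and
pays, per unit time,
\[
L(x,a,u)+F(x,m(t),u).
\]
Here $m(t)$ is the joint distribution of positions and states, whose marginal
on $\U$ is a given probability $\mu$. The main examples in \cite{ADP} are the
{\em two body interactions}
\begin{equation}\label{twobody}
F(x,m,u)=\int K(u,v)f(x,y)\,m(dv,dy),
\end{equation}
which cover Kac and graphon models, and the {\em low resolution models}, in
which a player reacts nonlinearly to local averages of the states.

It is proved in \cite{ADP} that the equilibrium is unique under the
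monotonicity condition of Lasry and Lions \cite{LL07},
\begin{equation}\label{mon}
\sum_{x\in\Sigma}\int \big[F(x,m,u)-F(x,\tilde m,u)\big]
\big(m_x(u)-\tilde m_x(u)\big)\,\mu(du)\ \ge\ 0 .
\end{equation}
For related sufficient conditions see \cite{GMS13,CDF26} in the finite state
case, and \cite{CCGL22,LS23,WX26} for players with labels. A notable feature
of \eqref{mon} is that it does not involve $L$. The geometry of the
interaction guarantees uniqueness, whatever the private costs of the players
may be. We say in this case that $F$ {\em forces uniqueness}. Other uniqueness
criteria use the structure of $L$ or the smallness of some data (see e.g.
\cite{BF19,GM23}), and non-uniqueness is known in particular models that
violate \eqref{mon} (see \cite{BF19,CDFP19}). We ask: {\em which interactions
force uniqueness?}

The answer cannot be \eqref{mon}. Multiplying the whole cost of the players at
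$u$ by a number $w(u)>0$ does not change the game, but it does change
\eqref{mon}. Moreover, if $\U=[0,1]$ and in \eqref{twobody} each player looks
only to her right, the equilibrium turns out to be unique for every $f$. Both
effects are covered by the following condition, that we call {\em
$w$-monotonicity}: for every $\e>0$ there is a weight $w$ such that, when
$\mu$ is replaced by $w\mu$, the left side of \eqref{mon} is at least
$-\e\|m-\tilde m\|^2_{L^2(w\mu)}$. We work under the convexity and continuity
assumptions of \cite{ADP}. When $\mu$ has no atoms and there is no terminal
cost, we prove the following.
\begin{itemize}
\item[a)] A two body interaction with bounded kernel forces uniqueness if and
only if it is $w$-monotone. This holds for each given state space and each
given horizon.
\item[b)] A nonlinear interaction forces uniqueness if it is $w$-monotone, and
only if its derivative is $w$-monotone at every interior point where it exists.
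\item[c)] Consider the two state low resolution model with cubic response, on
a connected space where $\mu$ has full support. Suppose that its interaction
kernel $K$ is positive and not of product form, and that its resolution kernel
$\varphi$ is nondegenerate. Then it forces uniqueness if and only if
$K(u,v)=w_1(u)\varphi(v,u)w_2(v)$ for positive functions $w_1,w_2$. For
Gaussian kernels, the range of the interaction must be exactly equal to the
resolution.
\end{itemize}

Sufficiency is a short variant of the argument of Lasry and Lions. The idea of
weighting the players goes back to Rosen \cite{Ro65}, and it is familiar for
mean field games with several populations, see e.g. \cite{BC18}. Our
contribution is the necessity, for which we know of no earlier result when the
kernel is not symmetric. For a symmetric kernel, the failure of \eqref{mon}
gives a negative eigenvalue, and a phase transition is expected. In general
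there is no such eigenvalue, and the static theory points to a different
answer. Static network games with scalar actions have a unique equilibrium
under the weaker $P$-matrix condition \cite{PO19}. Accordingly, we exhibit a
two state interaction that always gives uniqueness when it is paid at the
final time, but not when it is paid along the way.

The proof starts from a dual description of $w$-monotonicity, which for
matrices is due to Barker, Berman and Plemmons \cite{BBP78}. It yields an
obstruction with values in a space of possibly large dimension, and we use
time to supply the dimensions that the state space lacks. A similar principle
is known in robust control, where diagonal scalings give exact tests against
time varying perturbations \cite{Sh94}. There the perturbation is an arbitrary
causal operator of bounded norm. Here it has to be the optimal response of
Markov chains with time independent costs, and with two states such a response
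is even order preserving. We show that mixtures of these players can imitate
an agent who reacts only to her total cost over one time interval, and that
such agents suffice to realize any obstruction.

Section 2 recalls the model, and Section 3 contains the main statements. In
Section 4 we apply them to two body and low resolution models. The results of
Section 3 are proved in Section 5.

\section{The long range game}

Fix $T>0$, a state space $\Sigma=\{1,\ldots,d\}$ with $d\ge2$, a compact
metric space $\U$ and a Borel probability $\mu$ on $\U$. The simplex
$P(\Sigma)$ is viewed as a subset of $\R^d$, with vertices $\delta_x$. We
write $|\cdot|$ for the Euclidean norm, $\one=(1,\ldots,1)$, and
$\R^d_0=\{c\in\R^d:c\cdot\one=0\}$. The set $\Pm$ of probabilities on
$\U\times\Sigma$ with first marginal $\mu$ is identified with the set of
measurable maps $m:\U\to P(\Sigma)$. It is compact for weak convergence, which
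coincides on $\Pm$ with weak$^*$ convergence in $L^\infty(\mu;\R^d)$.

The data of the game are an initial condition $m_0\in\Pm$, a control cost $L$,
a running cost $F$ and a terminal cost $G$. We write $F(m,u)$ for the vector
$(F(x,m,u))_{x\in\Sigma}$, and similarly for $G$. The following are the first
two assumptions of \cite{ADP}.

\medskip\noindent
{\em Assumption 1}. $L(x,a,u)$ is differentiable in $a\in[0,+\infty)^\Sigma$,
$L$ and $\nabla_aL$ are continuous in $u$, and for some $\gamma>0$ and all
$x,a,a',u$
\[
L(x,a',u)\ge L(x,a,u)+\nabla_aL(x,a,u)\cdot(a'-a)+\gamma|a'-a|^2 .
\]

\noindent
{\em Assumption 2}. $F$ and $G$ are bounded and continuous on $\Pm\times\U$.
\medskip

For $V\in\R^d$ set
\begin{equation}\label{ham}
H_x(V,u)=\max_{a\in[0,+\infty)^\Sigma}
\Big[\sum_{y\ne x}a_y(V_x-V_y)-L(x,a,u)\Big].
\end{equation}
Let $Q(V,u)$ be the matrix with zero row sums whose off-diagonal entries in
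row $x$ are the maximizing rates. An {\em equilibrium} is a flow
$m:[0,T]\to\Pm$ which, together with a value function $V$, solves
\begin{equation}\label{LRG}
\begin{aligned}
\tfrac{d}{dt}V(t,u)&=H(V(t,u),u)-F(m(t),u), &\qquad V(T,u)&=G(m(T),u),\\
\tfrac{d}{dt}m(t,u)&=Q(V(t,u),u)^{\top}m(t,u), & m(0,u)&=m_0(u).
\end{aligned}
\end{equation}
Under Assumptions 1 and 2 an equilibrium exists \cite[Section 3]{ADP}.

\begin{defn}
An interaction $F$ {\em forces uniqueness} if, with $G=0$, the game has only
one equilibrium for every $L$ satisfying Assumption 1 and every $m_0\in\Pm$.
\end{defn}

\section{Weighted monotonicity: uniqueness and non-uniqueness}

A {\em weight} is a measurable function $w$ on $\U$ with
$0<\inf w\le\sup w<+\infty$.

\begin{defn}\label{def:wmon}
The pair $(F,G)$ is {\em $w$-monotone} if for every $\e>0$ there is a weight
$w$ such that, for all $m,\tilde m\in\Pm$,
\begin{equation}\label{wmon}
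\int w(u)\,\big[F(m,u)-F(\tilde m,u)\big]\cdot\big(m(u)-\tilde m(u)\big)\,\mu(du)
\ \ge\ -\e\int w\,|m-\tilde m|^2\,d\mu ,
\end{equation}
and the same inequality, with the same $w$, holds for $G$. We say that $F$ is
$w$-monotone if $(F,0)$ is.
\end{defn}

A {\em kernel} is a bounded measurable map $\K:\U\times\U\to\R^{d\times d}$.
It acts by $\K\phi(u)=\int\K(u,v)\phi(v)\mu(dv)$. A {\em two body interaction}
is one of the form $F(m,u)=\K m(u)$, so \eqref{twobody} is the case
$\K(u,v)_{xy}=K(u,v)f(x,y)$. For such an $F$, by scaling and density,
\eqref{wmon} is equivalent to
\begin{equation}\label{wmonK}
\int w\,\phi\cdot\K\phi\,d\mu\ \ge\ -\e\int w\,|\phi|^2d\mu
\qquad\text{for all }\phi\in L^2(\mu;\R^d_0).
\end{equation}
We call a kernel $w$-monotone if for every $\e>0$ some weight satisfies
\eqref{wmonK}. A point $\bar m\in\Pm$ is {\em interior} if
$\inf_{x,u}\bar m_x(u)>0$. A kernel $\K$ is a {\em derivative} of $F$ at
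$\bar m$ if
\[
\sup_{u}\big|F(m,u)-F(\bar m,u)-\K(m-\bar m)(u)\big|
=o\big(\|m-\bar m\|_{L^1(\mu)}\big),\qquad m\in\Pm .
\]

\begin{thm}\label{th:uniq}
Under Assumptions 1 and 2, if $(F,G)$ is $w$-monotone then the equilibrium is
unique.
\end{thm}

\begin{thm}\label{th:nonuniq}
Suppose that $\mu$ has no atoms, $G=0$ and Assumption 2 holds. Suppose that,
at an interior point $\bar m$, $F$ has a derivative which is not $w$-monotone.
Then there are a control cost $L$ satisfying Assumption 1 and a continuous
$m_0$ for which the game has at least two equilibria. If
$\bar m\equiv\one/d$, one can take $m_0\equiv\one/d$.
\end{thm}

A two body interaction has derivative $\K$ at every point, so these theorems
give the following characterization.

\begin{thm}\label{th:main}
Suppose that $\mu$ has no atoms, $G=0$, and $F(m,u)=\K m(u)$ satisfies
Assumption 2. The following are equivalent.
\begin{itemize}
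\item[(i)] $\K$ is $w$-monotone.
\item[(ii)] $F$ forces uniqueness.
\item[(iii)] For $m_0\equiv\one/d$ and every $L$ satisfying Assumption 1, the
equilibrium is unique.
\end{itemize}
\end{thm}

In particular, (ii) does not depend on $T$. To decide whether a kernel is
$w$-monotone we use the next proposition, an operator version of the criterion
in \cite{BBP78}. Let $\M_r$ be the space of $d\times r$ matrices with columns
in $\R^d_0$. For matrices we set $\langle\xi,\eta\rangle=\tr(\xi^\top\eta)$
and $|\xi|^2=\langle\xi,\xi\rangle$, and we let kernels act column by column.

\begin{prop}\label{prop:dual}
For a kernel $\K$ the following are equivalent.
\begin{itemize}
\item[(i)] $\K$ is not $w$-monotone.
\item[(ii)] There are $r\ge1$, $c>0$ and a nonzero $\xi\in L^2(\mu;\M_r)$ with
$\langle\xi,\K\xi\rangle\le-c|\xi|^2$ $\mu$-a.e.
\item[(iii)] There are $r\ge2$, $\delta>0$, a Borel set $S$ with $\mu(S)>0$,
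and a simple function $\xi:\U\to\M_r$ vanishing outside $S$, such that
$\langle\xi,\K\xi\rangle\le-\delta$ on $S$.
\end{itemize}
In particular, a uniform limit of $w$-monotone kernels is $w$-monotone.
\end{prop}

\begin{rem}
For nonlinear $F$ there is a gap between Theorems \ref{th:uniq} and
\ref{th:nonuniq}. The necessary condition lets the weights depend on $\bar m$,
while the sufficient one does not. We close this gap for the models of Example
3 and Theorem \ref{th:lowres}, but not in general. The proof of Theorem
\ref{th:nonuniq} also uses the freedom, granted by Assumption 1, to let $L$
vary with the position. We make no claim about the smaller class of control
costs that do not depend on $u$.
\end{rem}

\section{Examples}

Throughout this section $\mu$ has no atoms.

\subsection{Two body models}

A two body interaction satisfies Assumption 2 whenever $u\mapsto\K(u,\cdot)$
is continuous with values in $L^1(\mu)$, and we assume this here. We begin
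with two cases in which weights are of no help.

\begin{prop}\label{prop:kac}
Suppose that either $\K(u,v)=\K(v,u)^\top$, or $\U=\R^n/\mathbb{Z}^n$, $\mu$
is the Lebesgue measure and $\K(u,v)=\mathsf{J}(u-v)$. Then $F=\K m$ forces
uniqueness if and only if it satisfies \eqref{mon}.
\end{prop}
\begin{proof}
Sufficiency follows from Theorem \ref{th:uniq} with $w=1$. Suppose that
\eqref{mon} fails. By Theorem \ref{th:main} it is enough to find $\xi$ as in
Proposition \ref{prop:dual}(ii). In the first case the compression of $\K$ to
$L^2(\mu;\R^d_0)$ is compact, self-adjoint and not positive semidefinite. We
take for $\xi$ an eigenfunction with negative eigenvalue. In the second case,
by Plancherel's identity, there are $k\in\mathbb{Z}^n$ and
$\zeta\in\R^d_0+i\R^d_0$ with
$\mathrm{Re}\,(\bar\zeta\cdot\hat{\mathsf{J}}(k)\zeta)<0$. Let the two columns
of $\xi(u)$ be the real and imaginary parts of $e^{2\pi ik\cdot u}\zeta$. Then
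$|\xi|=|\zeta|$ and
$\langle\xi,\K\xi\rangle=\mathrm{Re}\,(\bar\zeta\cdot\hat{\mathsf{J}}(k)\zeta)$
at every point.
\end{proof}

\noindent{\bf Example 1} (road and ring road).
Let $\U=[0,1]$ with the Lebesgue measure, and let $\K(u,v)=0$ for $v<u$. With
$w(u)=e^{2\lambda u}$, the kernel of $w^{1/2}\K w^{-1/2}$ is bounded by
$Ce^{-\lambda(v-u)}\ind_{\{v\ge u\}}$, so its norm on $L^2$ is at most
$C/\lambda$. Hence $\K$ is $w$-monotone and forces uniqueness. This applies to
players who dislike sharing their state with those at most $\ell$ ahead of
them:
\[
K(u,v)=\ind_{[0,\ell]}(v-u),\qquad f(x,y)=\ind_{\{x=y\}},\qquad 0<\ell<\tfrac12 .
\]
On the circle the same interaction does not force uniqueness. Indeed the
Fourier coefficients of $\ind_{[0,\ell]}$ have real part
$\sin(2\pi k\ell)/(2\pi k)$, which is negative when $\frac12<k\ell<1$.

\medskip
When there are two states we label them $\pm1$, and we write
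$\sigma(u)=m_{+1}(u)-m_{-1}(u)$.

\medskip
\noindent{\bf Example 2} (running and terminal costs).
Let $\U$ consist of three disjoint compact intervals $\U_i$,
$i\in\mathbb{Z}/3\mathbb{Z}$, of equal mass. Take two states and $f(x,y)=xy$.
Let $K=1$ on $\U_i\times\U_i$, $K=\kappa\ge0$ on $\U_i\times\U_{i+1}$, and
$K=0$ elsewhere. The argument of Proposition \ref{prop:kac}, with the
characters of $\mathbb{Z}/3\mathbb{Z}$, shows that this interaction forces
uniqueness if and only if $1+\kappa\cos(2\pi/3)\ge0$, that is $\kappa\le2$.

Now use the same interaction as terminal cost, with $F=0$. Then the
equilibrium is unique for all $\kappa\ge0$, $L$ and $m_0$. To see this, take
two equilibria and set $s_i=\int_{\U_i}(\sigma(T)-\tilde\sigma(T))d\mu$.
Integrating inequality \eqref{local} below over $\U_i$ gives
$s_i(s_i+\kappa s_{i+1})\le0$. Thus $s_i\ne0$ implies $s_is_{i+1}<0$, which is
impossible on a cycle of odd length. So all $s_i$ vanish, and the two
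equilibria have the same terminal cost. Hence they coincide.

\medskip
\noindent{\bf Example 3} (mean field interactions).
Constant kernels also settle the nonlinear case
$F(m,u)=F_0(\int m\,d\mu)$, with $F_0$ of class $C^1$. If \eqref{mon} fails,
then $c\cdot DF_0(p)c<0$ for some $p$ in the relative interior of $P(\Sigma)$
and some $c\in\R^d_0$. Theorem \ref{th:nonuniq} applies, with $\bar m\equiv p$
and $\xi\equiv c$. So $F$ forces uniqueness if and only if it satisfies
\eqref{mon}.

\medskip
We call a bounded scalar kernel $K$ $w$-monotone if for every $\e>0$ some
weight satisfies \eqref{wmonK} for all $\phi\in L^2(\mu;\R)$. Suppose that in
\eqref{twobody} the form $f$ is symmetric, and positive semidefinite and
nonzero on $\R^d_0$. Diagonalizing $f$, we see that $F$ is $w$-monotone if and
only if $K$ is. The error $\e$ can often be removed. In the situation of the
next proposition, therefore, $F$ forces uniqueness exactly when it satisfies
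\eqref{mon} after a change of the unit of cost at each position.

\begin{prop}\label{prop:exact}
Suppose that $\U$ is connected, $\mu$ has full support, and $K$ is continuous
with $K(u,u)>0$ for all $u$. Then $K$ is $w$-monotone if and only if there is a
continuous $w>0$ with $\int w\,\phi\,K\phi\,d\mu\ge0$ for all
$\phi\in L^2(\mu)$.
\end{prop}
\begin{proof}
Only necessity needs a proof. Choose $\rho>0$ such that $K$ is bounded below
by a positive constant on pairs at distance less than $\rho$. Let $(u_i)$ be a
dense sequence of distinct points. By connectedness, for large $n$ any two of
$u_1,\ldots,u_n$ are joined, within this set, by a chain with steps shorter
than $\rho$. The number of steps can be bounded independently of $n$.

Fix such an $n$, and let $B_i$ be disjoint balls of radius $s$ centered at
$u_i$. Take the weight corresponding to $\e=s\min_i\mu(B_i)$, and let $w_i$ be
its average on $B_i$, normalized so that $w_1=1$. Testing with
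$\phi=\sum_it_i\ind_{B_i}/\mu(B_i)$ we get
\[
\sum_{i,j}w_iK^s_{ij}t_it_j\ge0\qquad\text{for all }t\in\R^n,
\]
where $K^s_{ij}$ is a weighted average of $K$ on $B_i\times B_j$, plus
$\e/\mu(B_i)$ if $i=j$. Thus $K^s_{ij}\to K(u_i,u_j)$ as $s\to0$. The minors of
order two give
\begin{equation}\label{minor}
\Big(\sqrt{w_i/w_j}\,K^s_{ij}+\sqrt{w_j/w_i}\,K^s_{ji}\Big)^2
\le4K^s_{ii}K^s_{jj}.
\end{equation}
Along chains, this bounds $|\log w_i|$ for small $s$ by a constant independent
of $i$ and $n$. Let $s\to0$ and then $n\to+\infty$, along subsequences. We
obtain numbers $w(u_i)>0$ such that
$\sum_{i,j}w(u_i)K(u_i,u_j)t_it_j\ge0$ for all finitely supported $t$. They
satisfy \eqref{minor} with $K(u_i,u_j)$ in place of $K^s_{ij}$. As $K$ is
uniformly continuous and positive on the diagonal, it follows that $\log w$ is
uniformly continuous. Its extension to $\U$ gives the required weight.
\end{proof}

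\subsection{Low resolution models}

Take two states, and continuous functions $K,\varphi:\U\times\U\to(0,+\infty)$.
The average state observed around $v$ is
\[
\sigma^\varphi(v)=\int\bar\varphi(v,u)\sigma(u)\mu(du),\qquad
\bar\varphi(v,u)=\frac{\varphi(v,u)}{Z(v)},\qquad
Z(v)=\int\varphi(v,u)\mu(du).
\]
For a continuous nondecreasing $\psi:[-1,1]\to\R$, consider the crowd averse
interaction
\begin{equation}\label{lowres}
F(x,m,u)=x\int K(u,v)\,\psi\big(\sigma^\varphi(v)\big)\,\mu(dv).
\end{equation}
It is a low resolution model in the sense of \cite[Section 5.2]{ADP}. It
satisfies Assumption 2, since weak convergence of $m$ implies uniform
convergence of $\sigma^\varphi$. We call $\varphi$ {\em nondegenerate} if no
nonzero finite signed measure $\nu$ satisfies
$\int\varphi(v,\cdot)\nu(dv)\equiv0$.

\begin{thm}\label{th:lowres}
Suppose that $\U$ is connected, $\mu$ has full support and no atoms, $\varphi$
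is nondegenerate, and $K$ is not a function of $u$ times a function of $v$.
The following are equivalent.
\begin{itemize}
\item[(i)] $K(u,v)=w_1(u)\varphi(v,u)w_2(v)$ for some continuous positive
$w_1,w_2$.
\item[(ii)] The interaction \eqref{lowres} forces uniqueness for every
continuous nondecreasing $\psi$.
\item[(iii)] The interaction \eqref{lowres} forces uniqueness for
$\psi(s)=s^3$.
\end{itemize}
\end{thm}
\begin{proof}
Under (i), with $w=1/w_1$, the left side of \eqref{wmon} equals
\[
\int w_2Z\,\big(\psi(\sigma^\varphi)-\psi(\tilde\sigma^\varphi)\big)
\big(\sigma^\varphi-\tilde\sigma^\varphi\big)\,d\mu\ \ge0 .
\]
So (ii) follows from Theorem \ref{th:uniq}. Clearly (ii) implies (iii).

Assume (iii). For a finite positive measure $\nu$ set
$K_\nu(u,u')=\int K(u,v)\bar\varphi(v,u')\nu(dv)$. At a point with
$|\sigma|\le\frac12$, $F$ has derivative $xy\,K_\nu(u,u')$ with
$\nu=3(\sigma^\varphi)^2\mu$. By Theorem \ref{th:nonuniq} and scaling, $K_\nu$
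is $w$-monotone for $\nu=(g^\varphi)^2\mu$ and every $g\in L^\infty(\mu)$. By
nondegeneracy and the Hahn--Banach theorem, the functions $g^\varphi$ are dense
in $C(\U)$. So every finite positive measure is a weak limit of a sequence of
such measures, and the corresponding kernels converge uniformly. By
Proposition \ref{prop:dual}, $K_\nu$ is $w$-monotone for every $\nu$.

Take $v_1,v_2$ such that the functions $k_j=K(\cdot,v_j)$ are not
proportional. The functions $p_j=\bar\varphi(v_j,\cdot)$ are linearly
independent, by nondegeneracy. Let $\nu=c_1\delta_{v_1}+c_2\delta_{v_2}$ with
$c_1,c_2>0$. By Proposition \ref{prop:exact} there is a continuous $w>0$ such
that the operator
\[
B\phi=\sum_{j=1,2}c_j\,wk_j\int p_j\phi\,d\mu
\]
satisfies $B+B^*\ge0$. If $\phi$ is orthogonal to $p_1$ and $p_2$, then
$B\phi=0$. Hence $\int\phi\,(B+B^*)\phi\,d\mu=0$, so $(B+B^*)\phi=0$ and
$B^*\phi=0$. This means that $\phi$ is orthogonal to $wk_1$ and $wk_2$.
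Therefore $wk_j=\sum_iA_{ij}p_i$ for an invertible matrix $A$, and $B+B^*\ge0$
gives
\begin{equation}\label{AD}
(A_{12}c_2+A_{21}c_1)^2\le4A_{11}A_{22}c_1c_2 .
\end{equation}
Let $w'$ be the weight obtained from another choice of $c_1,c_2$.
Multiplication by $g=w'/w$ preserves the span of $p_1,p_2$, so $p_1$, $gp_1$,
$g^2p_1$ are linearly dependent. As $p_1>0$, the function $g$ takes at most two
values, and by connectedness it is constant. So the same $w$ and $A$ serve for
all $c_1,c_2>0$. Then \eqref{AD} forces $A_{12}=A_{21}=0$.

We have shown that the functions $K(\cdot,v_j)/\varphi(v_j,\cdot)$, $j=1,2$,
are proportional whenever the functions $K(\cdot,v_j)$ are not. Such a pair
$v_1,v_2$ exists, because $K$ is not of product form. Moreover, each
$K(\cdot,v)$ fails to be proportional to at least one of $K(\cdot,v_1)$,
$K(\cdot,v_2)$. So all the functions $K(\cdot,v)/\varphi(v,\cdot)$ are
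proportional, which is (i).
\end{proof}

\noindent{\bf Example 4} (range and resolution).
On $[0,1]$ with the Lebesgue measure, take $K(u,v)=e^{-(u-v)^2/\ell_1^2}$,
$\varphi(u,v)=e^{-(u-v)^2/\ell_2^2}$ and $\psi(s)=s^3$. The kernel $\varphi$
is nondegenerate, since the Gaussian convolution of a nonzero measure is
analytic and not identically zero. The ratio $K/\varphi$ is of product form
only if $\ell_1=\ell_2$. So the model forces uniqueness if the range $\ell_1$
equals the resolution $\ell_2$, and in no other case.

\section{Proofs}

\subsection{Proof of Theorem \ref{th:uniq}}

Let $(V,m)$ and $(\tilde V,\tilde m)$ solve \eqref{LRG}. Fix $u$, and let
$a(t,x)$ and $\tilde a(t,x)$ be the corresponding maximizers in \eqref{ham}.
Denote by $J(a,m)$ the expected cost, at position $u$, of the feedback $a$
against the flow $m$. By Assumption 1, the bracket in \eqref{ham} evaluated at
$\tilde a(t,x)$ is at most $H_x(V(t,u),u)-\gamma|a(t,x)-\tilde a(t,x)|^2$.
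Differentiating $\tilde m(t,u)\cdot V(t,u)$ we obtain
\[
J(\tilde a,m)-J(a,m)\ \ge\
\gamma\int_0^T\sum_x\tilde m_x(t,u)\,|a(t,x)-\tilde a(t,x)|^2dt .
\]
The same holds with the two solutions exchanged. Set $\Delta=m-\tilde m$. By
Duhamel's formula and the Cauchy--Schwarz inequality,
\[
|\Delta(t,u)|\le2\int_0^T\sum_xm_x\sum_{y\ne x}|a_y-\tilde a_y|\,ds
\le2\sqrt{dT}\,\Big(\int_0^T\sum_xm_x|a-\tilde a|^2ds\Big)^{1/2}.
\]
When we add the two inequalities for $J$, the terms containing $L$ cancel.
Therefore, at each position,
\begin{multline}\label{local}
\int_0^T\big[F(m(t),u)-F(\tilde m(t),u)\big]\cdot\Delta(t,u)\,dt
+\big[G(m(T),u)-G(\tilde m(T),u)\big]\cdot\Delta(T,u)\\
\le-\frac{\gamma}{4dT}\,\sup_t|\Delta(t,u)|^2 .
\end{multline}
Choose $\e$ with $\e(T+1)<\gamma/(4dT)$, and integrate \eqref{local} against
$w\mu$, with $w$ as in Definition \ref{def:wmon}. The left side becomes at
least $-\e(T+1)\int w\sup_t|\Delta|^2d\mu$. Hence $\Delta=0$ $\mu$-a.e.
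\qed

\subsection{Proof of Proposition \ref{prop:dual}}

Clearly (iii) implies (ii). If (ii) holds, summing \eqref{wmonK} over the
columns of $\xi$ gives a contradiction for every weight as soon as $\e<c$. So
(ii) implies (i). Property (iii) is stable under small uniform perturbations of
$\K$, so the last assertion follows from the equivalence.

Assume (i), and fix $\e>0$ for which no weight satisfies \eqref{wmonK}. Regard
$\K$, by compression, as a compact operator on $L^2(\mu;\R^d_0)$, and set
$q_\phi=\phi\cdot\K\phi+\e|\phi|^2\in L^1(\mu)$. The set
$W_n=\{w:\frac1n\le w\le1\}$ is weak$^*$ compact in $L^\infty(\mu)$. It is
covered by the open sets $\{w:\int wq_\phi\,d\mu<0\}$, hence by those
corresponding to finitely many $\phi_1,\ldots,\phi_k$. The compact convex set
$\{(\int wq_{\phi_i}d\mu)_{i\le k}:w\in W_n\}$ then misses $[0,+\infty)^k$. By
separation there are $\lambda_i\ge0$ with
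$\sum_i\lambda_i\int wq_{\phi_i}d\mu<0$ on $W_n$. Normalizing
$\sum_i\lambda_i\,\phi_i\otimes\phi_i$, we get an operator $X_n\ge0$ with
\[
\tr X_n=1,\qquad \tr(w\K X_n)+\e\tr(wX_n)<0\quad\text{for all }w\in W_n .
\]
Trace class operators form the dual of the compact operators, so a subsequence
of $X_n$ converges weak$^*$ to some $X\ge0$. The first trace passes to the
limit because $w\K$ is compact. The second is lower semicontinuous, by Fatou's
lemma. Hence
\[
\tr(w\K X)+\e\tr(wX)\le0\qquad\text{for every weight }w .
\]
Taking $w=1$ before the limit gives $\tr(\K X)\le-\e$, so $X\ne0$.

Write $X=\sum_{i\ge1}\phi_i\otimes\phi_i$, with new functions $\phi_i$. Let
$\xi^0(u)$ be the matrix with the infinitely many, square summable, columns
$\phi_i(u)$. Since $w$ is arbitrary,
\[
\langle\xi^0,\K\xi^0\rangle\le-\e|\xi^0|^2\qquad\mu\text{-a.e.}
\]
Since the kernel is bounded, $\sup_u|\K\xi(u)|\le C\|\xi\|_{L^1}$ for every
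$\xi$. In particular $\xi^0$ is essentially bounded. Let
$S_t=\{|\xi^0|\ge t\}$ and $\xi^t=\xi^0\ind_{S_t}$. Then
$\|\xi^t-\xi^0\|_{L^1}\le t\,\mu(0<|\xi^0|<t)=o(t)$. So for small $t$ we have
$\mu(S_t)>0$ and
\[
\langle\xi^t,\K\xi^t\rangle\le-\e|\xi^0|^2+o(t)|\xi^0|\le-\e t^2/2
\qquad\text{a.e. on }S_t .
\]
Fix such a $t$. By Egorov's theorem there are a set $S\subset S_t$, with
$\mu(S_t\setminus S)$ as small as we like, and a simple function $\xi$ with
finitely many nonzero columns, as close as we like to $\xi^t$ uniformly on $S$.
Set $\xi=0$ outside $S$. Then $\K\xi$ is uniformly close to $\K\xi^t$. After
removing a null set from $S$, and adding a zero column if necessary, (iii)
holds with $\delta=\e t^2/4$.
\qed

\subsection{Proof of Theorem \ref{th:nonuniq}}

Let $\K$ be the derivative in the statement. We write $(\cdot,\cdot)$ and
$\|\cdot\|$ for the scalar product and the norm of $L^2([0,T];\R^d)$, and set
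\[
\HH=L^2\big(\mu;L^2([0,T];\R^d)\big).
\]
The kernel acts on $\HH$ at each fixed time, and
\begin{equation}\label{L1}
\|\K g\|_{\HH}\le C\int\|g(u)\|\,\mu(du).
\end{equation}
If $R(u)$ is a bounded measurable family of Hilbert--Schmidt operators on
$L^2([0,T];\R^d)$, we let $(Rh)(u)=R(u)h(u)$. Then $\K R$ is a Hilbert--Schmidt
operator on $\HH$, of norm at most $C\sup_u\|R(u)\|_{HS}$.

We use the Leray--Schauder degree \cite{De85}. Let $\Phi:\HH\to\HH$ be
continuous, with relatively compact range. Besides additivity and homotopy
invariance, we need the following facts.
\begin{itemize}
\item[(D1)] The degree of $I-\Phi$ on a large ball is $1$.
\item[(D2)] If $\Phi$ is Fr\'echet differentiable at a fixed point $h$ and
$I-D\Phi(h)$ is invertible, then $h$ is an isolated fixed point. The degree on
small balls around $h$ is then $\idx(I-D\Phi(h))$. Here $\idx\in\{-1,1\}$ is
locally constant on the invertible operators of the form identity plus
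compact.
\item[(D3)] If $\Phi$ is $C^1$, the regular values of $I-\Phi$ are dense. This
is the Sard--Smale theorem \cite{Sm65}.
\end{itemize}

The proof rests on three lemmas. A {\em pulse} is a function of time
$e=c\,\ind_{[a,b)}$, with $c\in\R^d_0\setminus\{0\}$ and $0\le a<b\le T$. The
first lemma converts the columns of $\xi$ into a signal in time.

\begin{lem}\label{lem:pulses}
Let $r\ge2$, and let $\mathcal{C}\subset\M_r\times\M_r$ be a compact set on
which $\langle\xi,\eta\rangle<0$. There is a step function
$\vartheta:[0,T)\to\R^r$ with the following property. For every
$(\xi,\eta)\in\mathcal{C}$, the function $\xi\vartheta$ is a nonempty finite
sum of pulses $e$, each of which satisfies $(e,\eta\vartheta)<0$.
\end{lem}
\begin{proof}
Let $\theta_1,\theta_2,\ldots$ be a sequence equidistributed on the unit sphere
of $\R^r$, with respect to the uniform probability $d\theta$. Let $M$ be large,
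depending only on $\mathcal{C}$ and on this sequence, and let $n=4M^2$. Define
a walk $g_0,\ldots,g_n$ in $\R^r$ as follows: for $i=1,\ldots,M$ in turn, it
runs $M$ times through the loop
\[
0\to\theta_i\to0\to-\theta_i\to0 .
\]
Put $g_{-1}=g_{n+1}=0$, $t_k=kT/n$, and $\vartheta=g_{k+1}-g_k$ on
$[t_k,t_{k+1})$. Given $(\xi,\eta)\in\mathcal{C}$, set
\[
b_k=\xi(g_{k+1}-2g_k+g_{k-1}),\qquad y_k=\eta g_k,\qquad 0\le k\le n .
\]
A step function on this grid with values in $\R^d_0$, extended by zero, is
determined by its jumps. These form an element of the space $\mathcal{B}$ of
families in $(\R^d_0)^{n+1}$ with zero sum. The jumps of $\xi\vartheta$ are
$b=(b_k)$. Note that $b_k=-2\xi g_k$ if $g_k\ne0$, and that at most $M+1$
indices have $g_k=0$ and $b_k\ne0$.

Call a pair $k<l$ an edge if $y_k\ne y_l$. For large $M$ the vectors
$\theta_1,\ldots,\theta_M$ span $\R^r$. So $(y_k)$ is not constant, and the
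resulting graph is connected. We have
\[
\big(c\,\ind_{[t_k,t_l)},\eta\vartheta\big)=-\tfrac Tn\,c\cdot(y_k-y_l).
\]
Let $\mathcal{D}\subset\mathcal{B}$ be the set of jumps of the sums
$\sum c_{kl}\ind_{[t_k,t_l)}$ over all edges, where $c_{kl}\in\R^d_0$ and
$c_{kl}\cdot(y_k-y_l)>0$. We must show that $b\in\mathcal{D}$. By
connectedness, the linear map from $(c_{kl})$ to the jumps is onto
$\mathcal{B}$. Hence $\mathcal{D}$ is an open convex cone. If
$b\notin\mathcal{D}$, separation gives a nonconstant family
$\omega_k\in\R^d_0$ such that
\begin{equation}\label{sep}
\sum_k\omega_k\cdot b_k\le0,\qquad
\omega_k-\omega_l\in[0,+\infty)\,(y_k-y_l)\quad\text{on every edge}.
\end{equation}
We show that this is impossible.

\smallskip\noindent{\em Case 1: $\eta$ has rank at least two.}
Three of the points $y_k$ form a nondegenerate triangle. The differences of
$\omega$ around it sum to zero, so the three multipliers in \eqref{sep} have a
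common value $\lambda\ge0$. After subtracting a constant from $\omega$, the
family $\omega-\lambda y$ vanishes at these three indices. Any $y_k$ lies off
the line through some two vertices $y_i,y_j$ of the triangle. Then
$\omega_k-\lambda y_k$ is a multiple of both $y_k-y_i$ and $y_k-y_j$, so it is
zero. Thus $\omega=\lambda y$, and $\lambda>0$. Summing by parts,
\[
\sum_ky_k\cdot b_k=-4M\sum_{i=1}^M\xi\theta_i\cdot\eta\theta_i
=-\frac{4M^2}{r}\big(\langle\xi,\eta\rangle+o(1)\big),
\]
uniformly on $\mathcal{C}$ as $M\to+\infty$. This is positive for large $M$,
contradicting \eqref{sep}.

\smallskip\noindent{\em Case 2: $\eta$ has rank one.}
Write $\eta=c\,\eta_0^\top$ with $c\in\R^d_0$ and $|\eta_0|=1$. Put
$\xi_0=\xi^\top c$, so that $\xi_0\cdot\eta_0=\langle\xi,\eta\rangle<0$. Put
also $s_k=\eta_0\cdot g_k$ and $\beta_k=c\cdot b_k$. By \eqref{sep} and
connectedness we have, up to a constant, $\omega_k=\lambda_kc$, where
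$\lambda_k\ge\lambda_l$ whenever $s_k>s_l$. Decomposing $(\lambda_k)$ into
level sets and using $\sum_k\beta_k=0$, we see that it suffices to prove
\begin{equation}\label{upset}
\sum_{k\in A}\beta_k>0
\end{equation}
for every nonempty proper set of indices $A$ such that
$\{k:s_k>s\}\subset A\subset\{k:s_k\ge s\}$ for some $s$.

The pairs $(\xi_0,\eta_0)$ that arise from $\mathcal{C}$ form a compact set. So
there is $s_*\in(0,1)$, depending only on $\mathcal{C}$, such that every unit
vector $\theta$ with $\eta_0\cdot\theta>s_*$ satisfies $\xi_0\cdot\theta<0$. If
$s>s_*$, every $k\in A$ has $\beta_k=-2\xi_0\cdot g_k>0$. If $s<-s_*$, every
$k\notin A$ has $\beta_k<0$. In both cases \eqref{upset} follows. If
$|s|\le s_*$, the visits to the origin contribute $O(M)$, and equidistribution
gives
\[
\frac1{4M^2}\sum_{k\in A}\beta_k
=-\int_{\{\eta_0\cdot\theta>s\}}\xi_0\cdot\theta\,d\theta+o(1)
=-(\xi_0\cdot\eta_0)\int_{\{\eta_0\cdot\theta>s\}}\eta_0\cdot\theta\,d\theta+o(1).
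\]
Hyperplane sections of the sphere are null sets, since $r\ge2$. So the error
tends to zero along every convergent sequence of parameters
$(\xi_0,\eta_0,s)$, whatever the choice of $A$. By compactness it tends to
zero uniformly. The main term is bounded below by a positive constant, so
\eqref{upset} holds for large $M$.
\end{proof}

\begin{lem}\label{lem:index}
There are pulses $e_1,\ldots,e_q$ and bounded measurable functions $D_l\ge0$ on
$\U$ such that, for $R^*(u)=\sum_lD_l(u)\,e_l\otimes e_l$, the operator
$I+\K R^*$ is invertible on $\HH$ and $\idx(I+\K R^*)=-1$.
\end{lem}
\begin{proof}
Take $\xi$ and $S$ from Proposition \ref{prop:dual}(iii), and let $\eta(u)$ be
the orthogonal projection of $\K\xi(u)$ on $\M_r$. Apply Lemma
\ref{lem:pulses} to the closure of $\{(\xi(u),\eta(u)):u\in S\}$, and set
$h^*=\K(\xi\vartheta)=(\K\xi)\vartheta\in\HH$. The function $\xi$ takes
finitely many values, and the inequalities in the lemma are open conditions on
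$\eta$. By compactness, finitely many decompositions suffice. So there are
pulses $e_1,\ldots,e_q$, Borel sets $S_l$ covering $S$ and $\delta'>0$ such
that
\[
\xi(u)\vartheta=\sum_l\ind_{S_l}(u)\,e_l\quad\text{for all }u,\qquad
(e_l,h^*(u))\le-\delta'\quad\text{for }u\in S_l .
\]
In particular $h^*\ne0$. Let $\chi$ be smooth and nondecreasing, equal to $0$
on $(-\infty,\delta'/3]$ and to $1$ on $[2\delta'/3,+\infty)$. Define
\[
\Psi(h)=\K\Big[\sum_l\ind_{S_l}(\cdot)\,\chi\big(-(e_l,h(\cdot))\big)\,e_l\Big].
\]
The range of $\Psi$ is relatively compact, since $\K$ is compact on
$L^2(\mu;\R^d)$ and only finitely many functions of time occur. By \eqref{L1}
and the boundedness of $\chi''$, the map $\Psi$ is $C^1$ on $\HH$, with
\[
D\Psi(h)=-\K R^h,\qquad
R^h(u)=\sum_l\ind_{S_l}(u)\,\chi'\big(-(e_l,h(u))\big)\,e_l\otimes e_l .
\]
Both $0$ and $h^*$ are fixed points of $\Psi$, and $D\Psi$ vanishes at both. By
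the inverse function theorem, every small $y\in\HH$ has at least two preimages
under $I-\Psi$. By (D3) we may take $y$ to be a regular value. By (D1) and
(D2), applied to $\Psi+y$, the preimages are finitely many and their indices
sum to $1$. So one of them, say $h$, has index $-1$. Take $R^*=R^h$.
\end{proof}

We now produce the operators $e\otimes e$ from optimal control problems. A {\em
type} is a pair $\tau=(H,p_0)$, where $p_0\in P(\Sigma)$ and $H:\R^d\to\R^d$
has the following properties:
\begin{itemize}
\item $H$ is $C^3$, with bounded derivatives of orders one to three;
\item each component $H_x$ is convex, and $H(V+s\one)=H(V)$ for all $s\in\R$;
\item the matrix $Q(V)=-DH(V)$ has nonnegative off-diagonal entries.
\end{itemize}
Types form a convex set. For $h\in L^2([0,T];\R^d)$ let $p_\tau[h]$ be the
function $p$ determined by
\begin{equation}\label{type}
\dot V=H(V)-h,\quad V(T)=0,\qquad\qquad
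\dot p=Q(V)^\top p,\quad p(0)=p_0 .
\end{equation}
Let $(V,p)$ be the solution for $h=0$, and let $P_{r,t}$ be the transition
matrices of the chain with generator $Q(V(t))$. Set
$A(r)=\sum_xp_x(r)D^2H_x(V(r))$. The linearization of \eqref{type} at $h=0$ is
solved by
\[
\delta V(r)=\int_r^TP_{r,s}h(s)\,ds,\qquad
\delta p(t)=-\int_0^tP_{r,t}^\top A(r)\,\delta V(r)\,dr .
\]
Thus $\delta p=-R_\tau h$, where the {\em response} $R_\tau$ is the integral
operator with kernel
\begin{equation}\label{resp}
R_\tau(t,s)=\int_0^{t\wedge s}P_{r,t}^\top\,A(r)\,P_{r,s}\,dr .
\end{equation}
By Gronwall's lemma and the bounds on the derivatives of $H$, for all $h,h'$
\begin{equation}\label{taylor}
\sup_t\big|p_\tau[h]-p_\tau[h']\big|\le C_\tau\|h-h'\|,\qquad
\sup_t\big|p_\tau[h]-p_\tau[0]+R_\tau h\big|\le C_\tau\|h\|^2 .
\end{equation}

\begin{lem}\label{lem:types}
Let $\mathcal{R}$ be the convex cone generated by the responses of the types
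with $p_0=\one/d$. For every pulse $e$, the operator $e\otimes e$ belongs to
the closure of $\mathcal{R}$ in the Hilbert--Schmidt norm.
\end{lem}
\begin{proof}
Let $e=c\,\ind_{[a,b)}$. By scaling we may assume $|c|\le1/d$. Fix a state $o$
with $c_o<0$, a number $\rho>0$ and a large integer $j$. We construct a player
who slowly resamples her state, changes the law of the resampling at time $a$,
and rushes to $o$ at time $b$.

Let $\alpha,\beta$ be smooth nondecreasing functions on $\R$. The function
$\beta$ rises from $0$ to $1$ on $[a,a+1/j]$, the function $\alpha$ rises from
$0$ to $j$ on $[b,b+1/j]$, and each is constant on either side of its interval.
Set
\[
N(t)=\exp\int_0^t(\rho+\alpha(s))\,ds,\qquad z(t)=\int_T^tN(s)\,ds .
\]
Since $z$ is strictly increasing, we can define smooth convex functions
$\Gamma,\Theta$ on $\R$ by
\[
\Gamma'(z(t))=\alpha(t),\quad\Gamma(0)=N(T),\qquad\qquad
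\Theta'\big(|c_o|z(t)\big)=\beta(t),\quad\Theta(0)=0,
\]
where $\Gamma'$ and $\Theta'$ are extended by zero to the left. Let
\[
H_x(V)=\rho\Big(V_x-\frac1d\,\one\cdot V+\Theta(c\cdot V)\Big)
+\ind_{\{x\ne o\}}\Gamma(V_x-V_o).
\]
The rate from $x$ to $y\ne x$ is
$\rho(\frac1d-\Theta'c_y)+\ind_{\{y=o\}}\Gamma'\ge0$. So $\tau=(H,\one/d)$ is a
type.

Take $h=0$. For $x\ne o$, the difference $y=V_x-V_o$ solves
$\dot y=\rho y+\Gamma(y)$ with $y(T)=0$. So does $z$, because
$\rho z+\Gamma(z)$ and $N$ have the same derivative and agree at $T$. Hence
$V_x-V_o=z$ and $c\cdot V=|c_o|z$. It follows that
\[
Q(V(t))=\one\,\pi(t)^\top-(\rho+\alpha(t))I,\qquad
\pi=\rho\big(\tfrac1d\one-\beta c\big)+\alpha\delta_o .
\]
Thus $P_{r,t}^\top$ acts on $\R^d_0$ as multiplication by $N(r)/N(t)$. The
matrix $A(r)$ is symmetric with range in $\R^d_0$, so \eqref{resp} becomes
\[
R_\tau(t,s)=\frac{W(t\wedge s)}{N(t)N(s)},\qquad
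W(t)=\int_0^tN\Big[\frac{\rho\beta'}{|c_o|}\,cc^\top
+\alpha'\sum_xp_x(\delta_x-\delta_o)(\delta_x-\delta_o)^\top\Big]dr .
\]
On the supports of $\alpha'$ and $\beta'$ in $[0,T]$ we have
$N\le e^{\rho T+1}$. Hence $|W|\le C(1+\alpha)$, with $C$ independent of $j$,
and
\[
|R_\tau(t,s)|\le C\,\frac{\sqrt{1+\alpha(t)}}{N(t)}\,
\frac{\sqrt{1+\alpha(s)}}{N(s)} .
\]
Since $\int_0^T\alpha N^{-2}dt\le\frac12$, these kernels are bounded in
$L^2([0,T]^2)$ as $j\to+\infty$. They vanish if $t\wedge s<a$. They tend to
zero if $t\vee s>b$, because $N(t\vee s)$ then grows exponentially in $j$. For
$t,s\in(a,b)$ they tend to
\[
\frac{\rho}{|c_o|}\,e^{\rho(a-t-s)}\,cc^\top .
\]
So they converge weakly in $L^2$ to this function, restricted to $(a,b)^2$. The
closure of $\mathcal{R}$ is convex, hence weakly closed, and it contains the
limit. Multiplying by $|c_o|/\rho$ and letting $\rho\to0$ we obtain
$e\otimes e$.
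\end{proof}

We can now prove Theorem \ref{th:nonuniq}.

\begin{proof}
{\em Step 1: a mixture of types at each position.}
By Lemmas \ref{lem:index} and \ref{lem:types}, and since $\idx$ is locally
constant, there are finitely many types $\tau_j=(H^j,\one/d)$ and bounded
measurable $\kappa_j\ge0$ on $\U$ such that $I+\K\sum_j\kappa_jR_{\tau_j}$ is
invertible, with index $-1$. For small $\lambda>0$ we place at $u$ the
following types.
\begin{itemize}
\item For each $j$, the type $(\lambda H^j(\cdot/\lambda),\one/d)$, with mass
$\lambda\kappa_j(u)$. Its flow is $p_{\tau_j}[h/\lambda]$, so its response is
$R_{\tau_j}/\lambda$.
\item For each $j$, the $d-1$ types obtained from $\tau_j$ by the nontrivial
cyclic shifts of $\Sigma$, each with mass $\lambda\kappa_j(u)$.
\item For each $x$, the motionless type $(0,\delta_x)$, with mass
$\bar m_x(u)-\lambda\sum_j\kappa_j(u)$. This is nonnegative for small
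$\lambda$, because $\bar m$ is interior.
\end{itemize}
If $\bar m\equiv\one/d$, we merge the motionless types into the single type
$(0,\one/d)$. Relabel the resulting finite list as $(H^i,p^i_0)$, with flows
$p_i[\cdot]$, responses $R_i$ and masses $\pi_i(u)$. The $d$ cyclic shifts of
a probability vector sum to $\one$. Therefore
\[
\sum_i\pi_i(u)=1,\qquad\sum_i\pi_i(u)\,p_i[0](t)=\bar m(u),\qquad
R:=\sum_i\pi_iR_i=\sum_j\kappa_jR_{\tau_j}+O(\lambda).
\]
We fix $\lambda$ so small that $I+\K R$ is invertible, with index $-1$. For
$h\in\HH$ define
\[
m^h(t,u)=\sum_i\pi_i(u)\,p_i[h(u)](t),\qquad
\Phi(h)(u)(t)=F(m^h(t),u)-F(\bar m,u).
\]
Then $\Phi(0)=0$, and $\Phi$ is continuous by \eqref{taylor} and Assumption 2.
By \eqref{taylor}, uniformly in $t$,
\[
\|m^h(t)-\bar m\|_{L^1(\mu)}\le C\|h\|_\HH,\qquad
\|m^h(t)-\bar m+(Rh)(t)\|_{L^1(\mu)}\le C\|h\|_\HH^2 .
\]
Hence $\Phi$ is Fr\'echet differentiable at $0$, with $D\Phi(0)=-\K R$.

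\smallskip\noindent
{\em Step 2: one control cost at each position.}
Divide $\U$ into finitely many Borel sets of diameter at most $1/n$. As $\mu$
has no atoms, each such set $B$ can be split into pieces of measures
$\int_B\pi_i\,d\mu$. This gives partitions $(U^n_i)_i$ of $\U$ with
$\ind_{U^n_i}\to\pi_i$ weak$^*$ in $L^\infty(\mu)$. By the theorems of Lusin
and Tietze, there is a continuous map $(\pi^n_i)_i$ from $\U$ to the simplex
which equals $(\ind_{U^n_i})_i$ outside a set of measure at most $1/n$. Let
\[
H^n(V,u)=\sum_i\pi^n_i(u)H^i(V),\qquad m^n_0(u)=\sum_i\pi^n_i(u)p^i_0 .
\]
Then $m_0^n$ is continuous, and $m^n_0\equiv\one/d$ if $\bar m\equiv\one/d$.

Call $h$ {\em admissible} if its components are bounded by
$2\sup|F|$. There is $C_0$ such that the solution of \eqref{type} satisfies
$|V_x-V_y|\le C_0-1$ for all admissible $h$ and all convex combinations of the
$H^i$. Set
\[
\tilde H^n_x(V,u)=H^n_x(V,u)+\frac1{2n}\sum_{y\ne x}(V_x-V_y+C_0)^2 .
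\]
Let $p^n_u[h]$ be given by \eqref{type} with data $\tilde H^n(\cdot,u)$ and
$m^n_0(u)$. By Gronwall's lemma, the following holds for large $n$, uniformly
in $u$ and in admissible $h$. The solution exists and satisfies
$|V_x-V_y|\le C_0$. The flow $p^n_u[h]$ is Lipschitz in $t$ and in $h$, with
constants independent of $n$. It is within $O(1/n)$ of the flow of the type
$(H^n(\cdot,u),m^n_0(u))$.

View $\tilde H^n_x$ as a function of $q=(V_x-V_y)_{y\ne x}\in\R^{d-1}$, and
define
\[
L^n(x,a,u)=\max_{q\in\R^{d-1}}\Big[\sum_{y\ne x}a_yq_y-\tilde H^n_x(q,u)\Big]
+a_x^2-F(x,\bar m,u).
\]
The Hessian of $\tilde H^n_x(\cdot,u)$ lies between $\frac1nI$ and $CI$,
uniformly in $u$, and $\tilde H^n_x$ is jointly continuous together with its
gradient. So $L^n$ satisfies Assumption 1. If $|q_y|\le C_0$ for all $y$, the
gradient of $\tilde H^n_x$ in $q$ has nonnegative entries. For such $q$, by
Legendre duality, the Hamiltonian \eqref{ham} of $L^n$ equals
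$\tilde H^n_x+F(x,\bar m,u)$, and its matrix of optimal rates is
$-D\tilde H^n$.

Define $\Phi_n(h)$, for admissible $h\in\HH$, in the same way as $\Phi(h)$,
with $p^n_u[h(u)](t)$ in place of $m^h(t,u)$. By the previous paragraph, if
$\Phi_n(h)=h$ then this flow is an equilibrium for the data $L^n,F,G=0,m^n_0$.
The flow determines $h$, so distinct fixed points give distinct equilibria.

\smallskip\noindent
{\em Step 3: two fixed points.}
All the flows used in $\Phi$ and $\Phi_n$ satisfy
$\|m(t)-m(s)\|_{L^1(\mu)}\le C_1|t-s|$, with one constant $C_1$. By the
Ascoli--Arzel\`a theorem, the flows with this property form a compact subset
of $C([0,T];\Pm)$. By Assumption 2, the corresponding functions
$F(m(t),u)-F(\bar m,u)$ form a compact subset of $\HH$. Its closed convex hull
$\mathcal{X}$ is compact, consists of admissible functions, and contains the
ranges of $\Phi$ and of the continuous maps $\Phi_n$.

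Let $h_n\to h$ in $\mathcal{X}$. For each $t$, the function
$u\mapsto p^n_u[h_n(u)](t)$ differs from
$\sum_i\ind_{U^n_i}(u)\,p_i[h(u)](t)$ by a term that tends to zero in
$L^1(\mu)$. So it converges to $m^h(t)$ in $\Pm$, and $\Phi_n(h_n)\to\Phi(h)$
by Assumption 2. Thus $\Phi_n\to\Phi$ uniformly on $\mathcal{X}$. Outside
$\mathcal{X}$ we redefine $\Phi_n$ by composing it with the nearest point
projection on $\mathcal{X}$.

By Step 1 and (D2), $I-\Phi$ has degree $-1$ on a small ball $B$ centered at
$0$, and $\|h-\Phi(h)\|_\HH$ is bounded away from zero on the compact set
$\mathcal{X}\cap\partial B$. For $s\in[0,1]$, every fixed point of
$(1-s)\Phi+s\Phi_n$ lies in $\mathcal{X}$. So for large $n$ none of them lies
on $\partial B$, and $I-\Phi_n$ also has degree $-1$ on $B$. By (D1) it has
degree $1$ on a large ball. Hence $\Phi_n$ has a fixed point in $B$ and another
one outside $B$, and the theorem holds with $L=L^n$ and $m_0=m^n_0$.
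\end{proof}

\begin{thebibliography}{99}

\bibitem{ADP} F. Albertini and P. Dai Pra, {\em Long range games}, arXiv
preprint, October 2024.

\bibitem{BC18} M. Bardi and M. Cirant, {\em Uniqueness of solutions in mean
field games with several populations and Neumann conditions}, in PDE Models
for Multi-Agent Phenomena, Springer INdAM Ser. 28, Springer, 2018.

\bibitem{BF19} M. Bardi and M. Fischer, {\em On non-uniqueness and uniqueness
of solutions in finite-horizon mean field games}, ESAIM Control Optim. Calc.
Var. 25 (2019).

\bibitem{BBP78} G. P. Barker, A. Berman and R. J. Plemmons, {\em Positive
diagonal solutions to the Lyapunov equations}, Linear and Multilinear Algebra
5 (1978), 249--256.

\bibitem{CCGL22} R. Carmona, D. Cooney, C. Graves and M. Lauri\`ere, {\em
Stochastic graphon games: I. The static case}, Math. Oper. Res. 47 (2022).

\bibitem{CDFP19} A. Cecchin, P. Dai Pra, M. Fischer and G. Pelino, {\em On the
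convergence problem in mean field games: a two state model without
uniqueness}, SIAM J. Control Optim. 57 (2019).

\bibitem{CDF26} A. Cecchin, L. Di Persio and N. Fraccarolo, {\em A uniqueness
result for finite-state mean field games with non-separable Hamiltonian},
arXiv:2607.22537.

\bibitem{De85} K. Deimling, {\em Nonlinear Functional Analysis}, Springer,
1985.

\bibitem{GMS13} D. A. Gomes, J. Mohr and R. R. Souza, {\em Continuous time
finite state mean field games}, Appl. Math. Optim. 68 (2013), 99--143.

\bibitem{GM23} P. J. Graber and A. R. M\'esz\'aros, {\em On monotonicity
conditions for mean field games}, J. Funct. Anal. 285 (2023).

\bibitem{LS23} D. Lacker and A. Soret, {\em A label-state formulation of
stochastic graphon games and approximate equilibria on large networks}, Math.
Oper. Res. 48 (2023).

\bibitem{LL07} J.-M. Lasry and P.-L. Lions, {\em Mean field games}, Jpn. J.
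Math. 2 (2007), 229--260.

\bibitem{PO19} F. Parise and A. Ozdaglar, {\em A variational inequality
framework for network games: existence, uniqueness, convergence and
sensitivity analysis}, Games Econom. Behav. 114 (2019), 47--82.

\bibitem{Ro65} J. B. Rosen, {\em Existence and uniqueness of equilibrium points
for concave $n$-person games}, Econometrica 33 (1965), 520--534.

\bibitem{Sh94} J. S. Shamma, {\em Robust stability with time-varying structured
uncertainty}, IEEE Trans. Automat. Control 39 (1994), 714--724.

\bibitem{Sm65} S. Smale, {\em An infinite dimensional version of Sard's
theorem}, Amer. J. Math. 87 (1965), 861--866.

\bibitem{WX26} G. Wang and L. Xia, {\em Kernel-based heterogeneous mean field
games on a continuum type space}, arXiv:2610.21423.

\end{thebibliography}

\end{document}
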